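\documentclass[12pt]{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs}
\usepackage[small]{caption}
\usepackage{hyperref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{proposition}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem]{definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Med}{Med}
\allowdisplaybreaks[1]

\title{Strategic Approval Voting:\\ Distortion in Equilibrium and the Tukey Median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study Approval Voting when voters and candidates are points in a metric space. The distortion of this rule is known to range from $1$ to $+\infty$, depending on where the voters put their approval thresholds. We determine the distortion when the voters choose the thresholds strategically. In our model the electorate grows large, each voter minimizes her expected distance to the winner, and the scores are perturbed by Gumbel noise that is small relative to the size of the electorate but large relative to its square root. First, we prove that in the Euclidean space $\R^k$ every limit of Nash equilibria has distortion at most $2k+1$, for any number of candidates. The bound is tight for every $k$, even for the best equilibrium. Second, we prove a multidimensional median voter theorem: as the candidates become dense, the winner in every such limit converges to the set of Tukey medians of the voters. Neither result needs a Condorcet winner. In the model of Myerson and Weber, which specifies no noise distribution, the bound $2k+1$ holds in every equilibrium for at least one top-scoring candidate.
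\end{abstract}

\section{Introduction}\label{sec:intro}

We consider single-winner elections held under \emph{Approval Voting} (AV). Each voter names any number of candidates, and the candidate named most often wins. A voter's preferences do not determine her ballot in such an election. Even if she knows exactly how she ranks the candidates, she still has to decide where approval ends.

The effect of this decision can be measured by \emph{metric distortion}~\cite{PR06,ABEPS18}. The voters and the candidates are points of a metric space, and the cost of a candidate is its total distance to the voters. The distortion is the cost of the winner divided by the lowest cost of any candidate. Pierczy\'nski and Skowron~\cite{PS19} applied this measure to AV, assuming that each voter approves the candidates in a ball around her. They showed that some choice of the radii always elects an optimal candidate, while other choices can give infinite distortion, even on the line. They also proved a bound of $3$ when all the radii are equal and between a quarter and a half of the voters approve the optimal candidate. Their recommendation of AV is therefore conditional on the voters using suitable radii. The later positive results that we know of are conditional in the same way, since they tell the voters which thresholds to use and assume that the voters comply~\cite{AFJV24,FP26}.

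In an actual election each voter picks the threshold that serves her best. Do the voters then pick good radii? The classical theory of strategic voting gives encouraging answers when there is a Condorcet winner~\cite{MW93,Las09,LS10}. However, with two or more issues and a rich set of candidates, a Condorcet winner exists only for very special electorates~\cite{Plo67}. In this paper we answer the question in every dimension.

A model of strategic voting needs some uncertainty, for otherwise a single vote almost never matters. We let the electorate grow and add small independent Gumbel shocks to the scores (see Section~\ref{sec:equilibria} for their scale). The voters minimize their expected distance to the winner. We call the limits of the winner distributions in mixed Nash equilibria \emph{Nash outcomes}. They exist in every instance. In the limit the voters follow the textbook strategy for AV: they approve the candidates that are better than the expected result of the election. Thus their ballots are balls, as in~\cite{PS19}, but the radii now differ between voters and are fixed by the equilibrium.

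Our first main result is that the worst-case distortion of AV in the Euclidean space $\R^k$ is then exactly $2k+1$. Every Nash outcome has distortion at most $2k+1$, whatever the number of candidates, and there are instances in which all Nash outcomes come arbitrarily close to this value. In other words, the price of anarchy and the price of stability of AV both equal $2k+1$. For many electorates the bound does not depend on the dimension at all. It is $3$ if the voters are centrally symmetric, and at most $2e-1+o(1)\approx 4.44$ if they are a large sample from a log-concave density.

Our second main result says where the winner is. A \emph{Tukey median} of the voters is a point that minimizes the size of the largest coalition that would agree to move to another point. On the line it is the usual median. We prove that, as the candidates become dense in the convex hull of the voters, every Nash outcome converges to the set of Tukey medians. This set is defined through all pairwise comparisons of points, yet AV reaches it with one bit per voter and candidate.

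Both results follow from one property of equilibria. No candidate is strictly preferred to the outcome by more than a $1-\delta$ fraction of the voters, where $\delta\ge 1/(k+1)$ is the depth of a Tukey median. A weaker form of this property holds in the model of Myerson and Weber~\cite{MW93}, which does not specify the source of uncertainty. There, every equilibrium has at least one top-scoring candidate with distortion at most $2k+1$. Table~\ref{tab:summary} summarizes the bounds.

\begin{table}[t]
\centering
\small
\begin{tabular}{lll}
\toprule
\textbf{Approval thresholds} & \textbf{Instances} & \textbf{Distortion of AV}\\
\midrule
Arbitrary~\cite{PS19} & $\R^1$ & $\infty$\\
Common and well chosen~\cite{PS19} & any metric & $3$\\
Prescribed from a poll~\cite{FP26} & any metric & $2+\sqrt5$\\
\midrule
Chosen in equilibrium & $\R^k$ & $2k+1$\\
 & $\R^k$, centrally symmetric voters & $\le 3$\\
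 & $\R^k$, large log-concave sample & $\le 2e-1+o(1)$\\
 & any metric, $m$ candidates & $\le 2m-1$\\
\bottomrule
\end{tabular}
\caption{The first three rows are known and assume non-strategic voters. The last four are proved here and hold for all Nash outcomes. The value $2k+1$ is tight even for the best Nash outcome.}
\label{tab:summary}
\end{table}

\section{Preliminaries}\label{sec:prelim}

We write $|x|$ for the Euclidean norm, $\conv$ for the convex hull, and $\dist(x,X)$ for the Euclidean distance from a point $x$ to a set $X$.

\subsection{The Metric Model}

An \emph{instance} consists of a set $N$ of $n$ voters, a set $C$ of $m\ge2$ candidates, and a pseudo-metric $d$ on $N\cup C$. By $\mathbb{E}^k$ we denote the class of instances in which the voters and the candidates are points of $\R^k$ and $d$ is the Euclidean distance. In such an instance $x_i$ is the position of voter $i$.

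For a lottery $p$ over $C$ let $d(i,p)=\sum_c p_c\,d(i,c)$ and $\cost(p)=\sum_i d(i,p)$. We identify a candidate with the lottery that always picks it. Voter $i$ \emph{weakly prefers} $p$ to $c$ if $d(i,p)\le d(i,c)$. The \emph{distortion} of $p$ is
\[
D(p)=\frac{\cost(p)}{\min_{c\in C}\cost(c)},
\]
where $0/0$ is read as $1$.

\subsection{Depth}

Consider points $x_1,\dots,x_n\in\R^k$, not necessarily distinct. The \emph{depth} of $z\in\R^k$ is the smallest fraction of these points that lies in a closed half-space containing $z$~\cite{Tuk75}. Throughout the paper $\delta$ is the largest depth of a point. The points of depth $\delta$ are the \emph{Tukey medians}, and $\Med$ denotes their set. The centerpoint theorem~\cite{Rad46} states that
\begin{equation}\label{eq:centerpoint}
\delta\ge\frac1{k+1}.
\end{equation}

To treat other metrics at the same time, we say that points $x_1,\dots,x_n\in\R^k$ \emph{represent} an instance if there are affine functions $f_c\colon\R^k\to\R$, one for each candidate, such that
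\begin{equation}\label{eq:repr}
d(i,h)^2-d(i,c)^2=f_h(x_i)-f_c(x_i)\qquad\text{for all } i\in N \text{ and } c,h\in C.
\end{equation}
An instance in $\mathbb{E}^k$ is represented by the voters' positions, with $f_c(x)=|c|^2-2\langle x,c\rangle$. An arbitrary instance is represented in $\R^{m-1}$. Indeed, fix a candidate $c_0$, put $x_i=(d(i,c)^2-d(i,c_0)^2)_{c\ne c_0}$ and $f_{c_0}=0$, and let the other $f_c$ be the coordinate functions.

\subsection{Definitions of Equilibria}\label{sec:equilibria}

\paragraph{The voting game}
Fix positive numbers $T_1,T_2,\dots$ with
\[
T_t/t\to0\qquad\text{and}\qquad T_t/\sqrt t\to\infty .
\]
In the game $\Gamma_t$ each voter is replaced by $t$ independent players with the same distances to the candidates. Each player approves an arbitrary subset of $C$. Let $S_c$ be the number of approvals of $c$. The winner maximizes $S_c+T_t\xi_c$, where the $\xi_c$ are independent standard Gumbel variables. Equivalently~\cite{McF74}, $c$ wins with probability
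\[
P_c(S)=\frac{\exp(S_c/T_t)}{\sum_h\exp(S_h/T_t)} .
\]
Each player minimizes her expected distance to the winner. The first condition on $T_t$ means that in the limit the noise cannot overturn a lead of any fixed fraction of the votes. The second means that the noise outweighs the randomness of the players' own mixed strategies.

\begin{definition}
A lottery $p$ is a \emph{Nash outcome} if it is the limit, along some sequence $t\to\infty$, of the winner distributions in (possibly mixed) Nash equilibria of $\Gamma_t$.
\end{definition}

The games $\Gamma_t$ are finite and the set of lotteries is compact, so every instance has a Nash outcome. By compactness again, for a fixed instance and large $t$, the winner distribution in every equilibrium of $\Gamma_t$ is close to a Nash outcome.

\paragraph{Voting equilibria}
Following Myerson and Weber~\cite{MW93}, one can also describe a large election directly. A \emph{profile} is an array $a\in[0,1]^{N\times C}$, where $a_{ic}$ is the fraction of the copies of $i$ who approve $c$. The \emph{score} of $c$ is $s_c=\frac1n\sum_i a_{ic}$. The candidates with the highest score are the \emph{likely winners}.

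A \emph{belief} is a family of positive numbers $\omega_{ch}=\omega_{hc}$, for $c\ne h$. The number $\omega_{ch}$ is the relative likelihood that one vote decides between $c$ and $h$. The gain of voter $i$ from approving $c$, and her total stake in this decision, are
\[
G_\omega(i,c)=\sum_{h\ne c}\omega_{ch}\bigl(d(i,h)-d(i,c)\bigr),\qquad
\bar G_\omega(i,c)=\sum_{h\ne c}\omega_{ch}\bigl|d(i,h)-d(i,c)\bigr|.
\]

\begin{definition}\label{def:eq}
A profile $a$ is a \emph{voting equilibrium} if there are beliefs $\omega^t$ and nonnegative numbers $\eta_t\to0$ such that:
\begin{enumerate}
\item[(E1)] for all $t$, $i$ and $c$, if $a_{ic}>0$ then $G_{\omega^t}(i,c)\ge-\eta_t\bar G_{\omega^t}(i,c)$, and if $a_{ic}<1$ then $G_{\omega^t}(i,c)\le\eta_t\bar G_{\omega^t}(i,c)$;
\item[(E2)] if $s_b<s_h$ and $c\notin\{b,h\}$, then $\omega^t_{cb}/\omega^t_{ch}\to0$.
\end{enumerate}
The equilibrium is \emph{calibrated}, with \emph{outcome} $p$, if one can take $\omega^t_{ch}=q^t_cq^t_h$ for full-support lotteries $q^t\to p$ such that $q^t_b/q^t_h\to0$ whenever $s_b<s_h$. We then call $p$ a \emph{calibrated outcome}.
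\end{definition}

With $\eta_t=0$, conditions (E1) and (E2) define the equilibria of Myerson and Weber. We allow a vanishing slack so that the definition also covers the games $\Gamma_t$.

\begin{restatable}{proposition}{propNash}\label{prop:nash}
Every Nash outcome is a calibrated outcome. In particular, every instance has a calibrated equilibrium.
\end{restatable}

Our main theorems, including the lower bound, are statements about \emph{all} calibrated outcomes of an instance. By Proposition~\ref{prop:nash} they apply to all Nash outcomes.

If $\omega_{ch}=q_cq_h$ for a lottery $q$, then $G_\omega(i,c)=q_c\,(d(i,q)-d(i,c))$. So the best ballot of $i$ is the ball of radius $d(i,q)$. This threshold strategy is classical~\cite{Mer81,Web95,JS24}. An elementary converse shows that product beliefs are the natural ones for a model in which ballots are balls.

\begin{restatable}{proposition}{propBalls}\label{prop:balls}
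Let $\omega$ be a belief. Suppose that, whatever the distances from a voter $i$ to the candidates, there are no $c,c'$ with $d(i,c)<d(i,c')$ and $G_\omega(i,c)<0<G_\omega(i,c')$. Then there are positive numbers $q_c$ with $\omega_{ch}=q_cq_h$ for all $c\ne h$.
\end{restatable}

\section{Distortion of Approval Voting in Equilibrium}\label{sec:distortion}

In this section we determine the distortion of AV with strategic voters. All proofs are in the appendix.

\subsection{Upper Bounds}

We start with the structural result on which the rest of the paper relies.

\begin{restatable}{theorem}{thmStable}\label{thm:stable}
Consider an instance represented by points with largest depth $\delta$, and let $o$ be any candidate.
\begin{enumerate}
\item If $p$ is a calibrated outcome, then at least $\delta n$ voters weakly prefer $p$ to $o$.
\item In every voting equilibrium there is a lottery $p$ over the likely winners, possibly depending on $o$, that at least $\delta n$ voters weakly prefer to $o$.
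\end{enumerate}
\end{restatable}

Let us explain the idea for Euclidean instances. If more than $(1-\delta)n$ voters strictly prefer $o$ to the outcome, then they all approve $o$. This alone is no contradiction, because the winners might have even higher scores. So we look at all the candidates that score at least as much as $o$, and take the one, $c$, that is farthest from a Tukey median $z$. If $o$ is just as far, then no winner is farther from $z$ than $o$, and the voters in a half-space containing $z$ weakly prefer the outcome to $o$. Otherwise, the relevant rivals of $c$ are on average closer to $z$ than $c$ is. Passing to squared distances then puts all the supporters of $c$ in a half-space that misses $z$. Hence the score of $c$, and so the score of $o$, is at most $1-\delta$.

Theorem~\ref{thm:stable} yields our upper bound.

\begin{restatable}{theorem}{thmUpper}\label{thm:upper}
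Consider an instance represented by points with largest depth $\delta$. Every calibrated outcome has distortion at most $2/\delta-1$. Every voting equilibrium has a likely winner with distortion at most $2/\delta-1$. In particular, both distortions are at most $2k+1$ for instances in $\mathbb{E}^k$, and at most $2m-1$ for arbitrary instances.
\end{restatable}

For Euclidean instances $\delta$ depends only on the voters. So the following bounds hold however the candidates are placed.

\begin{restatable}{corollary}{corDim}\label{cor:dim}
For instances in $\mathbb{E}^k$, with any $k$, the bound of Theorem~\ref{thm:upper} is:
\begin{enumerate}
\item at most $3$, if the multiset of the voters' positions is symmetric about a point;
\item almost surely at most $2e-1+o(1)$ as $n\to\infty$, if the voters are drawn independently from a fixed log-concave density.
\end{enumerate}
\end{restatable}

For equilibria that are not calibrated, the guarantee cannot be extended to all likely winners. Put two voters at $\pm1$ and four candidates at $\pm1$ and $\pm L$, where $L>3$. Let the belief be concentrated almost entirely on the pairs $\{-1,1\}$ and $\{-L,L\}$. Each voter then approves the two candidates on her side, all four candidates tie, and two of them have distortion $L$. These ballots are not balls.

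Theorem~\ref{thm:stable} also applies to the \emph{acceptability-based distortion} of~\cite{PS19}. There, each voter has a true acceptability ball, which may differ from her ballot. The loss is the fraction of the voters who accept the most widely accepted candidate, minus the fraction who accept the winner. Suppose that an equilibrium of an instance in $\mathbb{E}^k$ has a single likely winner $w$. A voter who accepts $o$ but not $w$ strictly prefers $o$, so the loss is at most $1-\delta\le k/(k+1)$. By the simplex construction in~\cite{PS19}, no deterministic ranking-based rule has a better guarantee in $\mathbb{E}^k$, even with truthful voters.

\subsection{Lower Bounds}

A small instance shows that the bounds $2k+1$ and $2m-1$ in Theorem~\ref{thm:upper} are tight, both for outcomes and for likely winners.

\begin{restatable}{proposition}{propSmall}\label{prop:small}
For all $k\ge1$ and $\epsilon>0$ there is an instance in $\mathbb{E}^k$ with $k+1$ candidates that has a calibrated equilibrium, with $\eta_t=0$, in which every likely winner has distortion greater than $2k+1-\epsilon$.
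\end{restatable}

One might hope that this is only a failure of coordination. After all, every instance has a choice of radii that elects an optimal candidate~\cite{PS19}. The next theorem shows that no way of selecting among the calibrated equilibria improves the worst case.

\begin{restatable}{theorem}{thmLower}\label{thm:lower}
For all $k\ge1$ and $\epsilon>0$ there is an instance in $\mathbb{E}^k$ in which every calibrated outcome has distortion greater than $2k+1-\epsilon$.
\end{restatable}

The hard instance has $k$ equal groups of voters near one pole of the unit sphere, and a slightly larger group at its center. The candidates lie just outside the sphere, and the central group has a tiny preference for those nearer to the opposite pole. We show that a lottery not concentrated near the opposite pole is always beaten by some candidate, with the support of the central group and of $k-1$ other groups. Theorem~\ref{thm:stable} rules out all such lotteries.

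Together with Proposition~\ref{prop:nash}, Theorems~\ref{thm:upper} and~\ref{thm:lower} give our first main result.

\begin{corollary}\label{cor:main}
For every $k\ge1$, the supremum over $\mathbb{E}^k$ of the distortion of the worst Nash outcome equals $2k+1$. The same holds for the best Nash outcome.
\end{corollary}

\section{Location of the Winner}\label{sec:median}

In the instances of Theorem~\ref{thm:lower} there is no candidate near the central group of voters. We now turn to elections in which every compromise is approximately available. Call the candidates \emph{$\epsilon$-dense} if each point of $\conv\{x_1,\dots,x_n\}$ is within distance $\epsilon$ of some candidate. There may be any number of further candidates, arbitrarily far away.

\begin{restatable}{theorem}{thmMedian}\label{thm:median}
Fix voters $x_1,\dots,x_n\in\R^k$, and let $L$ be the largest distance between two of them. There is a constant $K$, depending only on the voters, with the following property. If the candidates are $\epsilon$-dense and the winner $w$ is drawn from any calibrated outcome, then
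\[
\E\,\dist(w,\Med)\le K\sqrt{\epsilon(L+\epsilon)} .
\]
Moreover, for every set $V$ of more than $(1-\delta)n$ voters,
\[
\E\,\dist\bigl(w,\conv\{x_i:i\in V\}\bigr)\le\sqrt{2\epsilon(L+\epsilon)} .
\]
\end{restatable}

The theorem concerns the realized winner, and not only the mean of the lottery. If the Tukey median is unique, then all Nash outcomes converge to this one point as $\epsilon\to0$, although the game may have many equilibria. Here the electorate grows first, for a fixed set of candidates, and the candidates become dense afterwards.

\section{Related Work}

Distortion was introduced by Procaccia and Rosenschein~\cite{PR06}, and its metric version by Anshelevich et al.~\cite{ABEPS18}. Our Lemma~\ref{lem:margin} is a version for lotteries of the standard bound from~\cite{ABEPS18} in terms of pairwise support. With truthful rankings, the optimal deterministic distortion is $3$~\cite{GHS20}. Our starting point is the analysis of AV by Pierczy\'nski and Skowron~\cite{PS19}. Anshelevich et al.~\cite{AFJV24} beat distortion $3$ by combining prescribed approval thresholds with known distances between the candidates. Frank and Peters~\cite{FP26} derive thresholds from a plurality poll and obtain distortion $2+\sqrt5$ in every metric space, provided that the voters follow the protocol. By Theorem~\ref{thm:lower}, in our model no dimension-free guarantee survives when the voters choose their ballots strategically.

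The price of anarchy of voting was studied by Br\^anzei et al.~\cite{BCMP13} for best-response dynamics. A recent preprint~\cite{Ineff26} considers Nash equilibria in metric spaces, with single-candidate ballots and public locations of the candidates. Feldman et al.~\cite{FILRS16} use noise and a growing population to bound the price of anarchy of large auctions.

Strategic AV has a long history, beginning with Brams and Fishburn~\cite{BF78}. Myerson and Weber~\cite{MW93} defined voting equilibria and showed that AV leads to the median in a one-dimensional game of candidate positioning. In Laslier's model~\cite{Las09}, an equilibrium without ties elects a Condorcet winner. Laslier and Sanver~\cite{LS10} relate strong equilibria to Condorcet winners. Under other solution concepts, including Poisson games, AV can fail to elect a Condorcet winner~\cite{DDL06,Nun10}. We are not aware of an earlier distortion bound or median voter theorem for equilibria of AV in several dimensions without a Condorcet winner.

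Our geometric tools come from the theory of supermajority rules. For Euclidean preferences the Tukey medians form the \emph{minmax set}. Kramer~\cite{Kra77} showed that a sequence of vote-maximizing challengers in two-party elections approaches this set. Our use of the distance to a Tukey median follows his idea. We apply it to a single election with many candidates, in which each candidate is compared with a lottery that the equilibrium itself determines. The thresholds $k/(k+1)$ and $1-1/e$ go back to Greenberg~\cite{Gre79} and to Caplin and Nalebuff~\cite{CN91}. The outward chain of candidates in Theorem~\ref{thm:lower} is in the spirit of McKelvey's agenda paths~\cite{McK76}.

\section{Conclusion}

We have asked whether strategic voters choose good approval radii by themselves. In large Euclidean elections with small Gumbel noise, they do so up to a factor of $2k+1$, and this factor is tight even for the best equilibrium. When the candidates are dense, the winner is close to a Tukey median. These results support AV when there are few issues, or when the electorate is symmetric or log-concave, with no need to instruct the voters how to fill in their ballots.

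Two assumptions deserve further study. First, our voters minimize expected distance, and we have not analyzed other attitudes to risk. Second, our proofs use the ordering condition (E2), which need not hold under other kinds of uncertainty, such as Gaussian noise or a Poisson population. We do not know whether the distortion of AV in large Poisson games is bounded by a function of the dimension.

\appendix
\section{Proofs Omitted from the Main Text}

\subsection{Proof of Proposition~\ref{prop:nash}}

\propNash*

\begin{proof}
Consider a Nash equilibrium of $\Gamma_t$, where $t$ is so large that $T=T_t\ge4\sqrt t$. Let $Y_j\in\{0,1\}^C$ be the random ballot of player $j$. These ballots are independent. Put $S=\sum_jY_j$ and $q^t=P(\E S)$. Let $p^t=\E P(S)$ be the distribution of the winner, and let $a^t_{ic}$ be the expected fraction of the copies of $i$ who approve $c$.

\paragraph{Concentration.}
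Fix a player $j$ and let $X=1+\|\sum_{l\ne j}(Y_l-\E Y_l)\|_\infty$. For every $y\in[0,1]^C$ we have $\|S-Y_j+y-\E S\|_\infty\le X$. Hence, for every $c$,
\begin{equation}\label{eq:ratio}
e^{-2X/T}\le\frac{P_c(S-Y_j+y)}{q^t_c}\le e^{2X/T}.
\end{equation}
Hoeffding's lemma~\cite{Hoe63} states that $\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2/8}$ for every random variable $Z\in[0,1]$ and every real $\lambda$. We apply it with $\lambda=\pm1/\sqrt t$ to each coordinate of the other players' ballots, of which there are fewer than $nt$. This gives
\[
\E e^{X/\sqrt t}\le M,\qquad\text{where } M=2m\,e^{1+n/8}.
\]
Define $\eta_t=M^{4\sqrt t/T}-1$, and note that $\eta_t\to0$. By Jensen's inequality,
\[
\E e^{4X/T}\le1+\eta_t\qquad\text{and}\qquad \E e^{-4X/T}\ge\frac1{1+\eta_t}\ge1-\eta_t.
\]
Using \eqref{eq:ratio} with $y=Y_j$, we get $|p^t_c-q^t_c|\le\eta_t$. Using it with a fixed $y\in[0,1]^C$, we get
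\begin{equation}\label{eq:pivot}
\Bigl|\E\bigl[P_c(S-Y_j+y)P_h(S-Y_j+y)\bigr]-q^t_cq^t_h\Bigr|\le\eta_t\,q^t_cq^t_h .
\end{equation}

\paragraph{Best responses.}
Let $j$ be a copy of voter $i$. Direct differentiation shows that
\[
-\frac{\partial}{\partial S_c}\sum_hP_h(S)\,d(i,h)=\frac1T\sum_{h\ne c}P_c(S)P_h(S)\bigl(d(i,h)-d(i,c)\bigr).
\]
Take a ballot $B$ with $c\notin B$. We integrate this identity as the ballot of $j$ moves linearly from $B$ to $B\cup\{c\}$, and take the expectation over the other ballots. Put $\omega^t_{ch}=q^t_cq^t_h$. By \eqref{eq:pivot}, the resulting decrease in the expected distance of $j$, multiplied by $T$, differs from $G_{\omega^t}(i,c)$ by at most $\eta_t\bar G_{\omega^t}(i,c)$.

If $j$ plays $B\cup\{c\}$ with positive probability, this decrease is nonnegative. If she plays $B$ with positive probability, it is nonpositive. So the implications in (E1) hold for $a^t$, $\omega^t$ and $\eta_t$.

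\paragraph{The limit.}
Suppose that $p^t\to p$ along a sequence of equilibria. Then $q^t\to p$. Pass to a subsequence on which $a^t$ converges to a profile $a$. After dropping finitely many terms, $a_{ic}>0$ implies $a^t_{ic}>0$, and $a_{ic}<1$ implies $a^t_{ic}<1$. Thus $a$ satisfies (E1). Let $s^t$ and $s$ be the scores in $a^t$ and $a$. If $s_b<s_h$, then
\[
\frac{q^t_b}{q^t_h}=\exp\Bigl(\frac{nt}{T_t}\,(s^t_b-s^t_h)\Bigr)\to0,
\]
because $T_t/t\to0$. This also implies (E2). So $a$ is calibrated, with outcome $p$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:balls}}

\propBalls*

\begin{proof}
The claim is trivial for $m=2$, so let $m\ge3$. Write $y_h=d(i,h)$. Adding a constant to $y$, or multiplying it by a positive number, changes neither the order of the candidates nor the signs of the gains. Every vector in $[1,2]^C$ is a possible vector of distances. So the assumption holds for all $y\in\R^C$.

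Fix $c\ne c'$ and suppose that the vectors $(\omega_{ch})$ and $(\omega_{c'h})$, indexed by $h\notin\{c,c'\}$, are not proportional. Then we can set $y_c=y_{c'}=0$ and choose the other entries so that $G_\omega(i,c)=-1$ and $G_\omega(i,c')=1$. Decreasing $y_c$ slightly contradicts the assumption. Hence $\omega_{ch}/\omega_{c'h}$ does not depend on $h\notin\{c,c'\}$.

For distinct $c,b,h$, the expression $\omega_{cb}\omega_{ch}/\omega_{bh}$ therefore does not depend on $h$ and, by symmetry, does not depend on $b$. Let $q_c$ be its square root. For $c\ne h$ and any third candidate $b$,
\[
q_c^2q_h^2=\frac{\omega_{cb}\omega_{ch}}{\omega_{bh}}\cdot\frac{\omega_{hb}\omega_{hc}}{\omega_{bc}}=\omega_{ch}^2 . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}

We first show that the supporters of a candidate satisfy an affine inequality.

\begin{lemma}\label{lem:halfspace}
Let $a$, $\omega^t$ and $\eta_t$ be as in Definition~\ref{def:eq}, and let $x_i$ and $f_c$ be as in \eqref{eq:repr}. For a candidate $c$ define the affine function
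\[
F^t_c(x)=\sum_{h\ne c}\omega^t_{ch}\bigl(f_h(x)-f_c(x)\bigr).
\]
For all sufficiently large $t$, every voter $i$ with $a_{ic}>0$ satisfies $F^t_c(x_i)\ge0$.
\end{lemma}

\begin{proof}
Fix such a voter and put $\Delta_h=d(i,h)-d(i,c)$. By \eqref{eq:repr} we have $f_h(x_i)-f_c(x_i)=\Delta_h^2+2d(i,c)\Delta_h$. Thus (E1) gives
\[
F^t_c(x_i)=\sum_{h\ne c}\omega^t_{ch}\Delta_h^2+2d(i,c)\,G_{\omega^t}(i,c)
\ge\sum_{h\ne c}\omega^t_{ch}\,|\Delta_h|\,\bigl(|\Delta_h|-2\eta_t\,d(i,c)\bigr).
\]
The terms with $\Delta_h=0$ vanish, and the others are positive once $\eta_t$ is small. There are finitely many voters, so the claim follows.
\end{proof}

\thmStable*

\begin{proof}
Let $a$ be the equilibrium. In both parts we use a lottery $p$ with two properties:
\begin{enumerate}
\item[(P1)] $p$ is supported on the likely winners;
\item[(P2)] every voter $i$ with $a_{io}<1$ satisfies $d(i,p)\le d(i,o)$.
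\end{enumerate}
In part~1 the given outcome has these properties. Property (P1) holds because $q^t_b/q^t_h\to0$ whenever $s_b<s_h$. For (P2), divide the second inequality of (E1), for $c=o$, by $q^t_o$ and let $t\to\infty$.

In part~2, if $o$ is a likely winner, we take $p=o$ and are done. Otherwise, let $p$ be a limit point of the lotteries on $C\setminus\{o\}$ that are proportional to $(\omega^t_{oh})_{h\ne o}$. Then (P1) follows from (E2). For (P2), divide the same inequality of (E1) by $\sum_{h\neq o}\omega^t_{oh}$ and pass to the limit.

Let $z$ be a point of depth $\delta$. For every affine function $F$, the set $\{x:F(x)\le F(z)\}$ is a closed half-space containing $z$, or the whole space. Hence
\begin{equation}\label{eq:depth}
\text{at least $\delta n$ voters satisfy } F(x_i)\le F(z).
\end{equation}
Let $U=\{c\in C:s_c\ge s_o\}$. This set contains $o$ and all likely winners. We consider two cases.

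\paragraph{Case 1: $f_c(z)\le f_o(z)$ for all $c\in U$.}
By (P1), the affine function $F=\sum_cp_cf_c-f_o$ satisfies $F(z)\le0$. By \eqref{eq:depth}, at least $\delta n$ voters have $F(x_i)\le0$. For each of them, Jensen's inequality and \eqref{eq:repr} give
\[
d(i,p)^2\le\sum_cp_c\,d(i,c)^2=d(i,o)^2+F(x_i)\le d(i,o)^2 .
\]

\paragraph{Case 2: $f_c(z)>f_o(z)$ for some $c\in U$.}
Choose $c\in U$ with the largest $f_c(z)$. Then $c\ne o$. In the sum defining $F^t_c(z)$ all terms with $h\in U$ are nonpositive. Keeping only the one with $h=o$ among them, we obtain
\[
\frac{F^t_c(z)}{\omega^t_{co}}\le f_o(z)-f_c(z)+\sum_{h\notin U}\frac{\omega^t_{ch}}{\omega^t_{co}}\bigl(f_h(z)-f_c(z)\bigr).
\]
Every $h\notin U$ has $s_h<s_o$, so the last sum tends to $0$ by (E2). Therefore $F^t_c(z)<0$ for large $t$. By \eqref{eq:depth}, at least $\delta n$ voters have $F^t_c(x_i)<0$. By Lemma~\ref{lem:halfspace}, all of them have $a_{ic}=0$. Consequently $s_o\le s_c\le1-\delta$, that is, $\sum_i(1-a_{io})\ge\delta n$. So at least $\delta n$ voters have $a_{io}<1$, and (P2) completes the proof.
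\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}\label{lem:margin}
If at least $\delta n>0$ voters weakly prefer a lottery $p$ to a candidate $o$, then $\cost(p)\le(2/\delta-1)\cost(o)$.
\end{lemma}

\begin{proof}
Let $V$ be the set of these voters and let $R=\sum_cp_c\,d(o,c)$. For $i\in V$ the triangle inequality gives $R\le d(i,o)+d(i,p)\le2d(i,o)$. Summing over $V$, we get $\delta nR\le2\cost(o)$. Every voter outside $V$ satisfies $d(i,p)\le d(i,o)+R$. Hence
\[
\cost(p)\le\cost(o)+(1-\delta)nR\le\Bigl(1+\frac{2(1-\delta)}{\delta}\Bigr)\cost(o). \qedhere
\]
\end{proof}

\thmUpper*

\begin{proof}
Apply Theorem~\ref{thm:stable} and Lemma~\ref{lem:margin} with an optimal candidate $o$. This proves the first claim. For the second, it gives a lottery over the likely winners with distortion at most $2/\delta-1$, and the cheapest candidate in its support is at least as good. The last claim follows from \eqref{eq:centerpoint}, applied to the representations in $\R^k$ and in $\R^{m-1}$.
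\end{proof}

\subsection{Proof of Corollary~\ref{cor:dim}}

\corDim*

\begin{proof}
A closed half-space that contains the center of symmetry contains, for each point, either this point or its reflection. So in the first case $\delta\ge1/2$.

Under a log-concave density, every closed half-space that contains the mean has probability at least $1/e$~\cite{CN91}. The empirical frequencies of half-spaces in $\R^k$ converge to their probabilities uniformly, almost surely~\cite{VC71}. So in the second case $\delta\ge1/e-o(1)$ almost surely.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:small}}\label{app:small}

Both lower bounds use a large integer $\ell$ and a small number $\gamma\in(0,1/4]$. They also share the following configurations.

For $k=1$, the \emph{line instance} has $\ell+1$ voters at $0$ and $\ell$ voters at $1$, and two candidates, at $-1$ and at $1+\gamma$. The distortion of the candidate at $-1$ is
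\[
\frac{3\ell+1}{(\ell+1)(1+\gamma)+\ell\gamma},
\]
which tends to $3$ as $\ell\to\infty$ and $\gamma\to0$.

For $k\ge2$, fix a unit vector $u_0\in\R^k$. Let $u_1,\dots,u_k$ be unit vectors forming a regular simplex centered at the origin in the hyperplane $u_0^\perp$. Thus $\langle u_i,u_l\rangle=-1/(k-1)$ for distinct $i,l\in\{1,\dots,k\}$. The simplex has inradius $1/(k-1)$, so
\begin{equation}\label{eq:inradius}
\max_{1\le i\le k}\langle u_i,x\rangle\ge\frac{|x|}{k-1}\qquad\text{for all }x\in u_0^\perp .
\end{equation}
The \emph{electorate of width $\beta$} has $\ell+1$ voters at the origin and $\ell$ voters at each of the points $v_l=u_0+\beta u_l$, for $l=1,\dots,k$.

\propSmall*

\begin{proof}
For $k=1$ take the line instance, and let each voter approve only her nearer candidate. These ballots are optimal under every belief, and the candidate at $-1$ is the only likely winner. Any full-support lotteries converging to this candidate show that the equilibrium is calibrated.

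For $k\ge2$ take the electorate of width $\gamma$ and the candidates
\[
o=(1+\gamma)u_0,\qquad c_i=-\sqrt{1-\gamma^2}\,u_0-\gamma u_i\quad(i=1,\dots,k).
\]
The origin is at distance $1$ from each $c_i$ and at distance $1+\gamma$ from $o$. Further, $|v_l-o|=\sqrt2\gamma$ and
\[
|v_l-c_i|^2=\bigl(1+\sqrt{1-\gamma^2}\bigr)^2+\gamma^2|u_l+u_i|^2 .
\]
So $o$ is the nearest candidate to $v_l$, the candidate $c_l$ is the farthest, and the other $k-1$ candidates are at a common distance strictly in between.

Let the voters at the origin approve everyone except $o$, and let the voters at $v_l$ approve everyone except $c_l$. Then each $c_i$ has $k\ell+1$ approvals and $o$ has $k\ell$. Let $q^t$ give $o$ a small positive probability that tends to $0$, and split the rest equally among $c_1,\dots,c_k$. For every voter, the expected distance under $q^t$ lies strictly between her largest distance to a candidate and her second largest. So (E1) holds with $\eta_t=0$, and the equilibrium is calibrated. Its likely winners are $c_1,\dots,c_k$, and
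\[
D(c_i)\ge\frac{\ell+1+k\ell\bigl(1+\sqrt{1-\gamma^2}\bigr)}{(\ell+1)(1+\gamma)+\sqrt2\,k\ell\gamma}.
\]
The right-hand side tends to $2k+1$ as $\ell\to\infty$ and $\gamma\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We begin with a geometric lemma for $k\ge2$, using the notation of Appendix~\ref{app:small}. Define the decreasing function $\phi(r)=\sqrt{1-r^2/4}$ on $[0,2]$, and put
\[
\kappa=\frac{\phi(2-\gamma)}{(k-1)^2},\qquad \beta=\frac{\gamma\kappa}2,\qquad \mu=\frac{\beta\kappa}2=\frac{\beta^2}\gamma .
\]
Since $0<\kappa\le1$, we have $\beta\le\gamma/2$ and $\mu\le\gamma/4$. We use the electorate of width $\beta$.

For a unit vector $b$ let $\rho(b)=|b-u_0|$. Let $Z$ be the set of unit vectors with $\gamma\le\rho(b)\le2-\gamma$. The points $b\in Z$ with $\rho(b)=r$ are exactly those of the form
\begin{equation}\label{eq:ring}
b=(1-r^2/2)\,u_0+r\,y(b),\qquad y(b)\in u_0^\perp,\quad|y(b)|=\phi(r).
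\end{equation}

\begin{lemma}\label{lem:ring}
Let $r\in[\gamma,2-\gamma]$, and let $W$ be a random point of $Z$ that takes finitely many values and satisfies $\rho(W)\ge r$. Then there are a point $b\in Z$ with $\rho(b)=r$ and an index $i$ such that
\[
|v_l-b|\le\E|v_l-W|-\mu\qquad\text{for all }l\in\{1,\dots,k\}\setminus\{i\}.
\]
\end{lemma}

\begin{proof}
For $b\in Z$ put $A_l(b)=\rho(b)-\beta\langle u_l,y(b)\rangle$. Then $A_l(b)\ge\gamma-\beta\ge\gamma/2$, and
\[
|v_l-b|^2=\rho(b)^2-2\beta\rho(b)\langle u_l,y(b)\rangle+\beta^2=A_l(b)^2+\beta^2\bigl(1-\langle u_l,y(b)\rangle^2\bigr).
\]
It follows that
\begin{equation}\label{eq:linear}
A_l(b)\le|v_l-b|\le A_l(b)+\frac{\beta^2}{2A_l(b)}\le A_l(b)+\mu .
\end{equation}

Let $x=\E\,y(W)$. Since $\phi$ is decreasing, $|x|\le\phi(r)$. By \eqref{eq:inradius} there is an index $i$ with $\alpha:=\langle u_i,x\rangle\ge|x|/(k-1)$. Put
\[
\tau=\alpha+\sqrt{\alpha^2+\phi(r)^2-|x|^2}.
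\]
Then $|x-\tau u_i|^2=|x|^2+(\tau-\alpha)^2-\alpha^2=\phi(r)^2$. Also,
\[
\tau^2\ge\alpha^2+\bigl(\phi(r)^2-|x|^2\bigr)\ge\frac{|x|^2}{(k-1)^2}+\frac{\phi(r)^2-|x|^2}{(k-1)^2}=\frac{\phi(r)^2}{(k-1)^2},
\]
so $\tau/(k-1)\ge\kappa$. By \eqref{eq:ring} there is a point $b\in Z$ with $\rho(b)=r$ and $y(b)=x-\tau u_i$. For $l\ne i$,
\[
A_l(b)=r-\beta\langle u_l,x\rangle-\frac{\beta\tau}{k-1}\le\E A_l(W)-\beta\kappa=\E A_l(W)-2\mu .
\]
Now apply the upper bound in \eqref{eq:linear} to $b$ and the lower bound to $W$.
\end{proof}

\thmLower*

\begin{proof}
In the instances below there are $\ell+1$ voters at the origin, so $\delta n\ge\ell+1$. By Theorem~\ref{thm:stable}, every calibrated outcome $p$ has the following property:
\begin{equation}\label{eq:core}
\text{for each candidate $c$, at least $\ell+1$ voters weakly prefer $p$ to $c$.}
\end{equation}

For $k=1$ take the line instance. By \eqref{eq:core}, some voter at the origin weakly prefers $p$ to the candidate at $-1$. This candidate is her unique favorite, so $p$ picks it with probability $1$. Its distortion tends to $3$. From now on let $k\ge2$.

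\paragraph{The candidates.}
Let $Z'=\{b\in Z:\rho(b)\le2-2\gamma\}$. For $z\in Z$ define
\[
O_z=\{b\in Z':\rho(b)<\rho(z)\text{ and }|b-z|<\mu/2\}.
\]
These sets are open in $Z'$. They cover $Z'$, because each $b\in Z'$ can be moved slightly away from $u_0$ within $Z$. As $Z'$ is compact, it is covered by finitely many of them, say $O_{z_1},\dots,O_{z_m}$. We number the points so that $\rho(z_1)\le\dots\le\rho(z_m)$. Since a point with $\rho=\gamma$ is covered, $\rho(z_1)<\gamma+\mu/2$. Let $\theta=\mu/10$. The candidates are
\[
c_j=(1+\theta^j)\,z_j\qquad(j=1,\dots,m).
\]
Thus the voters at the origin prefer candidates with larger indices.

\paragraph{The voters at the origin.}
Let $p$ be a calibrated outcome, and let $J$ be the random index of a candidate drawn from $p$. Let $j\le m$ be the largest index with $\E\theta^J\le\theta^j$. It exists because $\E\theta^J\le\theta$. By the maximality of $j$,
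\begin{equation}\label{eq:origin}
\text{the voters at the origin strictly prefer each $c_h$ with $h>j$ to $p$.}
\end{equation}
Moreover, $\Pr[J<j]\cdot\theta^{j-1}\le\E\theta^J\le\theta^j$, so $\Pr[J<j]\le\theta$. Put $W=z_{\max(J,j)}$. Then $\rho(W)\ge\rho(z_j)$, and
\begin{equation}\label{eq:couple}
\E|c_J-W|\le\E|c_J-z_J|+2\Pr[J<j]\le3\theta .
\end{equation}

\paragraph{The outcome is near the opposite pole.}
We claim that $\rho(z_j)>2-2\gamma$. Suppose not. Apply Lemma~\ref{lem:ring} to $W$ and $r=\rho(z_j)$, obtaining a point $b$ and an index $i$. Then $b\in Z'$, so $b\in O_{z_h}$ for some $h$. Since $\rho(z_h)>\rho(b)=\rho(z_j)$, we have $h>j$. For each $l\ne i$, Lemma~\ref{lem:ring} and \eqref{eq:couple} give
\begin{align*}
|v_l-c_h|&\le|v_l-b|+\frac\mu2+\theta\le\E|v_l-W|-\frac\mu2+\theta\\
&\le\E|v_l-c_J|-\frac\mu2+4\theta<\E|v_l-c_J| .
\end{align*}
Together with \eqref{eq:origin}, this shows that only the $\ell$ voters at $v_i$ can weakly prefer $p$ to $c_h$. This contradicts \eqref{eq:core} and proves the claim.

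\paragraph{The costs.}
By the claim and \eqref{eq:couple}, for every $l$,
\[
\E|v_l-c_J|\ge2-2\gamma-\beta-3\theta\ge2-3\gamma .
\]
On the other hand, $|v_l-c_1|\le\beta+\rho(z_1)+\theta\le2\gamma$. The distance from the origin to each candidate is between $1$ and $1+\gamma$. Therefore
\[
D(p)\ge\frac{\cost(p)}{\cost(c_1)}\ge\frac{\ell+1+k\ell(2-3\gamma)}{(\ell+1)(1+\gamma)+2k\ell\gamma}.
\]
The right-hand side does not depend on $p$, and it tends to $2k+1$ as $\ell\to\infty$ and $\gamma\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:median}}

\thmMedian*

\begin{proof}
Call a set $V$ of voters \emph{large} if $|V|>(1-\delta)n$, and write $Q_V=\conv\{x_i:i\in V\}$. We start with the second inequality.

Fix a large $V$, and let $w'$ be the point of $Q_V$ nearest to $w$. The point $y=\E w'$ lies in $Q_V$, so some candidate $o$ satisfies $|o-y|\le\epsilon$. By Theorem~\ref{thm:stable}, at least $\delta n$ voters weakly prefer the outcome to $o$. One of them, say $i$, belongs to $V$. Put $A=|x_i-w|$ and $B=|x_i-w'|$. Then
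\[
\E A\le|x_i-o|\le|x_i-y|+\epsilon .
\]
We have $|x_i-y|\le L$, and $|x_i-y|\le\E B$ by convexity of the norm. Hence
\[
\E A\le L+\epsilon\qquad\text{and}\qquad\E(A-B)\le\epsilon .
\]
Since $w'$ is the projection of $w$ onto a convex set containing $x_i$, we have $\langle w-w',x_i-w'\rangle\le0$. Therefore $A\ge B$ and
\[
|w-w'|^2\le A^2-B^2\le2A(A-B).
\]
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:hull}
\E\,\dist(w,Q_V)=\E|w-w'|\le\sqrt{2\,\E A\cdot\E(A-B)}\le\sqrt{2\epsilon(L+\epsilon)} .
\end{equation}

Next we check that $\Med$ is the intersection of the polytopes $Q_V$ over all large $V$. If $x\notin Q_V$ for a large $V$, then some closed half-space contains $x$ and is disjoint from $Q_V$. It contains fewer than $\delta n$ voters, so $x\notin\Med$. Conversely, if $x\notin\Med$, then some closed half-space containing $x$ has fewer than $\delta n$ voters. The voters outside it form a large set $V$ with $x\notin Q_V$.

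Describe each $Q_V$ by finitely many linear inequalities with unit normal vectors. A point $x$ violates each of them by at most $\dist(x,Q_V)$. Hoffman's theorem~\cite{Hof52} states that, for a feasible finite system of linear inequalities, the distance from a point to the solution set is at most a constant times the largest violation. The constant depends only on the system. We apply it to the union of the systems for all large $V$, whose solution set is $\Med\ne\emptyset$. This gives a constant $K_0$, depending only on the voters, such that
\[
\dist(x,\Med)\le K_0\sum_{V\text{ large}}\dist(x,Q_V)\qquad\text{for all }x\in\R^k .
\]
Put $x=w$, take expectations, and use \eqref{eq:hull}. The first inequality of the theorem follows with $K=\sqrt2\cdot2^nK_0$.
\end{proof}

\end{document}
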